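\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,soul}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cc}{\vec{c}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{Finite-Time, Rate-Optimal Concept Recovery for\\ Bayesian Concept Bottleneck Models with LLM Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BC-LLM learns a concept bottleneck model by running a Metropolis chain whose proposals come from a large language model (LLM).
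Feng et al.\ proved that its stationary distributions are consistent, assuming a finite dictionary of concepts, a unique and well-separated optimum, and that the best concept to add is always a true one.
This work removes these assumptions when the model has enough spare concept slots.
We prove an oracle inequality that holds after any number of steps, allows model misspecification, and lets the LLM see all the data and choose its proposals adversarially, provided they are useful with some fixed probability.
For a well-specified model with $n$ observations, $O(\log n)$ steps give excess log loss $O((b+\log n)/n)$, where $b$ bounds the information in one proposal and is at most the logarithm of the dictionary size.
The rate is minimax optimal for large dictionaries, and the number of slots we require is of optimal order.
Without spare slots, we prove consistency with an exponentially small error under weaker conditions than before, for every subexponential dictionary size.
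\end{abstract}

\section{Introduction}

A prediction model is much easier to audit when it depends on a few questions that a person can read and answer.
Concept bottleneck models (CBMs) \cite{koh} have this form, and the hard part of building one is deciding which questions to ask.
Feng, Kothari, Zier, Singh and Tan \cite{feng} proposed BC-LLM, in which an LLM repeatedly suggests a replacement for one of $K$ concepts and a Metropolis step on held-out data decides whether to take it.
Their main theorem \cite[Theorem 3.1]{feng} says that the stationary distributions of this chain concentrate on the best concepts as $n\to\infty$, even if the LLM does not act like any Bayesian.

That theorem states no rate and does not cover a finite run.
It assumes at most $\exp(n^{1-\epsilon})$ concepts, a unique optimum separated from the rest by a fixed gap, and a modified algorithm that uses few data splits.
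It also assumes that, whatever the other $K-1$ concepts are, the best concept to add is a true one.
This last condition excludes a broad proxy, such as ``substance use,'' that predicts better than each of the specific concepts it summarizes.

We show that a favorable likelihood landscape can be derived rather than assumed, and that an incoherent LLM cannot undo the progress it makes possible.
Our results are as follows.
\begin{itemize}[leftmargin=*]
\item \ul{BC-LLM satisfies a finite-time oracle inequality} (Theorem~\ref{thm:main}).
With $K$ of order $s\kappa^2$, where $\kappa$ is a condition number, it competes with any $s$ target concepts.
The dictionary may be infinite, and no gap, uniqueness or landscape condition is needed.
If positions are updated in random order, the LLM only has to be a weak learner.
\item \ul{The rate and the number of slots are optimal in order} (Propositions~\ref{prop:minimax} and~\ref{prop:slots}).
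With $N\ge n$ concepts, no procedure with access to the data and the LLM improves on the rate $(\log N)/n$.
If $K$ is below a small multiple of $s\kappa^2$, BC-LLM can be stuck for exponentially long.
\item \ul{The original conclusion holds exponentially fast under weaker conditions} (Theorem~\ref{thm:stationary}).
This result needs no spare slots.
It allows unrestricted splits, multiple optima, shallow local optima and $N=e^{o(n)}$ concepts, which is the largest possible range.
For binary concepts it needs no eigenvalue or coefficient bound.
\end{itemize}

\section{Related work}

Language models have been placed inside several sampling schemes since BC-LLM.
Choi et al.\ \cite{choi} identify the stationary law of an LLM Gibbs sampler when its conditionals are compatible, while Sana et al.\ \cite{sana} find that the conditionals of masked language models usually are not.
Wahl et al.\ \cite{wahl} prove consistency of an idealized model-discovery sampler with exact importance weights.
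Other work gives guarantees for features after an LLM has found them \cite{arnaudo,pang}.
To our knowledge, the theorem of \cite{feng} is still the strongest guarantee for the BC-LLM search.

For Bayesian variable selection, rapid mixing is known for random-walk, informed and multiple-try samplers \cite{yang,zhou,chang}, and allowing models larger than the true one is a standard device there.
Those chains have a finite dictionary and are reversible with respect to an explicit posterior.
The process studied here has no known target and need not be Markov.

Our landscape argument comes from sparse optimization.
Shalev-Shwartz, Srebro and Zhang \cite{ssz} and Axiotis and Sviridenko \cite{as} show that local search with $O(s\kappa^2)$ features competes with any $s$ features.
Lemma~\ref{lem:swap} adapts their calculation to a typical position and to proposals that are weakly greedy in the sense of \cite{temlyakov}.
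The order $s\kappa^2$ is shown in \cite{as} to be tight for one swap rule, while a regularized algorithm needs only $O(s\kappa)$.
For BC-LLM we need an example in which every swap fails.

Finally, we control data reuse through maximal leakage, following work on adaptive data analysis \cite{dwork,esposito}.
The usual composition bound for $T$ queries grows linearly in $T$.
Here it grows logarithmically, because the state retains only $K$ answers and all proposals are dominated by one measure.
The proof of Theorem~\ref{thm:stationary} compares exit and return probabilities, in the spirit of Ellison's radius--coradius argument \cite{ellison}.

\section{Method: Analyzing BC-LLM without a posterior}

The data $(x_i,y_i)_{i\le n}$, with $n\ge3$, are IID copies of $(X,Y)$, where $Y\in\{0,1\}$.
The dictionary $\cC$ is a non-random countable set of size $N\le\infty$, and each concept $c\in\cC$ has a feature $\phi_c(x)\in[-1,1]$.
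A tuple $\cc=(c_1,\dots,c_K)$, possibly with repeats, defines the model
\[
p(Y=1\mid x,\vec\theta,\cc)=\sigma\Big(\sum_{k=1}^K\theta_k\phi_{c_k}(x)\Big),\qquad \vec\theta\sim\mathcal N(0,\gamma^2I),
\]
where $\sigma$ is the logistic function.
As in the analysis of \cite{feng}, we omit the intercept.
Let
\[
L(\cc)=\sup_{\vec\theta}\E\log p(Y\mid X,\vec\theta,\cc)\in[-\log2,0],\qquad \cC^*=\operatorname*{argmax}_{\cc\in\cC^K}L(\cc).
\]
Since $L$ depends only on the set of entries, we also write $L(A)$ for a finite set $A\subset\cC$.

\subsection{Review: The split-sample update}

Fix $\omega\in(0,1)$.
For a split $S\subset[n]$ of size $\lfloor\omega n\rfloor$, the \emph{score} of $\cc$ is
\[
w_S(\cc)=p(\by_{S^c}\mid\by_S,\cc,\bX)=\frac{p(\by\mid\cc,\bX)}{p(\by_S\mid\cc,\bX)}.
\]
Step $t$ turns $\cc^{\,t-1}$ into $\cc^{\,t}$ by updating one position $k_t$.
The \emph{cyclic scan} of \cite{feng} visits $1,\dots,K$ in turn, and the \emph{random scan} draws $k_t$ uniformly.
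A split $S_t$ is drawn from a fixed law, which may be uniform or may have small support as in the theorem of \cite{feng}.
These draws are independent of the data and the past.

The LLM then chooses a distribution $Q_t$ on $\cC$, from which $M$ candidates are drawn independently.
We let $Q_t$ depend on all the data, on $k_t$ and $S_t$, on the whole past, and on a private random seed.
Let $p_0$ be the score of the current tuple, and $p_m$ its score with candidate $m$ in position $k_t$.
The LLM also reports proposal probabilities $q_0$ for the current concept and $q_1,\dots,q_M$ for the candidates, which need not be truthful.
Multiplying the selection and acceptance probabilities in \cite[Algorithm 3]{feng}, the chain moves to candidate $m$ with probability
\begin{equation}\label{eq:move}
\alpha_m=\min\left\{\frac{p_mq_m}{\sum_{j=1}^Mp_jq_j},\ \frac{q_0p_m}{\sum_{0\le j\le M,\,j\ne m}p_jq_j}\right\}.
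\end{equation}
We assume that all $q_j\in[\xi,1]$ for some $\xi>0$, which can be enforced by clipping.
For $M=1$ the $q_j$ cancel and \eqref{eq:move} is the single-try rule $\min\{1,p_1/p_0\}$, so we take $\xi=1$.
For $M\ge2$ some floor is necessary, also in the theorem of \cite{feng} (Remark~\ref{rem:floor}).

We call the LLM \emph{Markov} if, given the data and the seed, it follows a fixed rule that uses the past only through the current state.
In that case $\Pi_n$ denotes the set of laws on $\cC^K$ that are invariant under a \emph{sweep} of $K$ steps.

\subsection{Conditions on the concepts and the LLM}

\begin{assumption}[Regularity of order $d$]\label{ass:reg}
For every set $A$ of at most $K$ concepts, $L(A)$ is attained at coefficients $\theta_A$ whose logit $f_A=\sum_{c\in A}\theta_{A,c}\phi_c$ satisfies $|f_A|\le B$.
For every set of at most $d$ concepts, the second moment matrix of their features has all eigenvalues at least $\lambda>0$.
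\end{assumption}

The conditions of \cite{feng} imply this with $d=K$ (Remark~\ref{rem:compare}).
We write $\kappa=1/(2\lambda\sigma'(B))\ge2$.
The next condition replaces finiteness of the dictionary.

\begin{assumption}[Leakage]\label{ass:leak}
There are $b\ge0$ and a non-random probability distribution $\mu$ on $\cC$ such that always $Q_t(c)\le e^b\mu(c)$ for all $c$.
The entries of $\cc^{\,0}$ are drawn one after another from distributions obeying the same bound.
\end{assumption}

For a finite dictionary this holds for every LLM and every initial state, with $b=\log N$.
It also holds if the prompt takes at most $e^b$ values, however long the outputs are: take $\mu$ to be the average of the output laws.

The LLM must also sometimes be useful.
Fix a non-random target set $A^\circ$ of $s\ge1$ concepts, and let $\eta,\nu\in(0,1]$.
With $\cc$ the current state and $k=k_t$, we use one of the following conditions, required at every step and state.
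\begin{itemize}[leftmargin=2.5em]
\item[(W)] \emph{Weak proposals.} $Q_t$ gives probability at least $\eta$ to the set of $c$ for which
\[
L(\cc_{-k},c)-L(\cc_{-k})\ge\nu\max_{j\in A^\circ}\big[L(\cc_{-k},j)-L(\cc_{-k})\big].
\]
\item[(T)] \emph{Targets are proposed.} $Q_t(j)\ge\eta$ for every $j\in A^\circ$ that is not in $\cc_{-k}$.
\end{itemize}
Condition (T) implies (W) with $\nu=1$.
Neither says that a target is the best concept to add, or that any proposal improves on $c_k$.

\subsection{Putting it together: Guarantees for BC-LLM}

Let $\zeta\ge0$ be the expected Kullback--Leibler divergence from the law of $Y$ given $X$ to the model with logit $f_{A^\circ}$.
Thus $\zeta=0$ exactly when the target model is well specified.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:reg} holds with $d=K+s$, that Assumption~\ref{ass:leak} holds, and that
\[
K\ge2s(1+\kappa^2/\nu).
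\]
Use either the random scan under \textup{(W)}, or the cyclic scan under \textup{(T)} with $\nu=1$.
Then for every number of steps $T\ge1$,
\[
\E\big[(L(A^\circ)-L(\cc^{\,T}))_+\big]\le2e^{-T/\tau}+C\big(\varepsilon+\sqrt{\zeta\varepsilon}\big),
\qquad
\varepsilon=\frac{\min\{\log N,\ b+\log(1+MT)\}+\log n}{n}.
\]
The constants $\tau$ and $C$ depend only on $s,K,M,B,\lambda,\gamma,\omega,\eta,\nu,\xi$.
For the random scan, $\tau=4Ms\kappa/(\eta\nu\xi)$, and $C$ is polynomial in $K,M,e^B,\gamma$ and the reciprocals of $\lambda,\gamma,1-\omega,\eta,\nu,\xi$.
\end{theorem}

The expectation is over both the data and the algorithm.
The first term is at most $2/n$ after $\tau\log n$ steps, whatever the size of the dictionary.
With the constants fixed, the bound tends to zero even for an infinite dictionary if $T\to\infty$ and $b+\log T=o(n)$.

\begin{corollary}\label{cor:recovery}
In Theorem~\ref{thm:main}, suppose that $\zeta=0$ and that every coefficient of $\theta_{A^\circ}$ has absolute value at least $\theta_{\min}>0$.
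Then $\cC^*$ consists of the tuples containing $A^\circ$, and
\[
\P(\cc^{\,T}\notin\cC^*)\le\frac{4\kappa}{\theta_{\min}^2}\big(2e^{-T/\tau}+C\varepsilon\big).
\]
If also $N<\infty$ and the LLM is Markov, then
\[
\E\Big[1-\inf_{\pi\in\Pi_n}\pi(\cC^*)\Big]\le\frac{4\kappa C\log(Nn)}{n\theta_{\min}^2}.
\]
\end{corollary}

So the conclusion of \cite{feng} holds even for vanishing signals, as long as $n\theta_{\min}^2\gg\log(Nn)$.
Our second theorem applies to any $K$.
The dictionary and the data distribution may change with $n$.

\begin{theorem}\label{thm:stationary}
Use the cyclic scan with a Markov LLM, and fix $K,M,\omega,\gamma$.
Suppose that, for fixed $\Delta>0$, $H\ge0$ and $m_0\ge1$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\log N=o(n)$ and $\log(1/\xi)=o(n)$;
\item either all features take values in a fixed finite set, or Assumption~\ref{ass:reg} holds with $d=K$ and fixed $B,\lambda$;
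\item $L(\cc)\le\max L-\Delta$ for all $\cc\notin\cC^*$;
\item from every state there is a path of $m_0$ sweeps that ends in $\cC^*$, along which the decreases of $L$ sum to at most $H$, and each of whose moves has proposal probability at least $\eta_n=e^{-o(n)}$ for every split.
\end{enumerate}
There is $J>0$, depending only on $\Delta,K,\omega,\gamma$ and the value set or constants in \textup{(b)}, such that for every $J'<J-H$,
\[
\P\Big(\inf_{\pi\in\Pi_n}\pi(\cC^*)\ge1-e^{-nJ'}\Big)\to1.
\]
\end{theorem}

The conditions of \cite{feng}, with the necessary floor on the $q_j$ when $M\ge2$, are a special case with $m_0=1$ and $H=0$ (Remark~\ref{rem:compare}).
All proofs are in the Appendix.

\section{Examples and lower bounds}

\subsection{A proxy concept in an infinite dictionary}

Let $\phi_1,\phi_2,\dots$ be independent uniform signs, let $\phi_0$ be the majority of $\phi_1,\phi_2,\phi_3$, and let the true logit be $\beta(\phi_1+\phi_2+\phi_3)$.
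Concepts $4,5,\dots$ have coefficient zero in every $\theta_A$.
For small $\beta>0$, Assumption~\ref{ass:reg} therefore holds for all $K$ and $d$, with $B=1$ and $\lambda=1-\sqrt3/2$.
Adding the proxy $\phi_0$ to irrelevant concepts gains about $9/4$ times as much as adding a true concept, by the expansion \eqref{eq:small}.
Hence the theorem of \cite{feng} does not apply.
Corollary~\ref{cor:recovery} applies to any LLM satisfying (T) and Assumption~\ref{ass:leak}, once $K$ exceeds an absolute constant.

\subsection{The rate cannot be improved}

An LLM satisfying (T) carries information about the truth, so ordinary lower bounds for variable selection do not apply.
The following bound allows the procedure to use that information.

\begin{proposition}\label{prop:minimax}
Let $N\ge(32K^2)^4$ and $\log N\le n/2$.
Let $X=(\phi_1,\dots,\phi_N)$ consist of independent uniform signs, and under model $j$ let the true logit be $\theta\phi_j$, where $\theta=\sqrt{2(\log N)/n}$.
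There are Markov LLMs, one for each $j$, with $Q_t(j)\ge1/(4K)$ and the following property.
For any procedure that sees the data and the distributions $Q_t$ and returns a $K$-tuple $\cc$, there is a $j$ under which
\[
\P(j\notin\cc)\ge\frac12,\qquad \E\big[L(\{j\})-L(\cc)\big]\ge\frac{\log N}{13n}.
\]
\end{proposition}

Here $s=B=\lambda=1$ and $\zeta=0$, so Theorem~\ref{thm:main} applies for $K\ge15$.
Its rate, and the signal strength needed in Corollary~\ref{cor:recovery}, are thus optimal in $n$ and $N$ when $N\ge n$.
Taking $K=1$ and $N=\lfloor e^{\alpha n}\rfloor$ for any $\alpha\in(0,1/2]$, and returning a draw from a stationary law, shows that $\log N=o(n)$ cannot be relaxed in Theorem~\ref{thm:stationary}.

\subsection{The spare slots are needed}

\begin{proposition}\label{prop:slots}
Let $s\ge2$, $0<\delta\le1/10$ and $\max\{4,s\}\le K\le s/(64\delta^2)$.
There is a well-specified model with $s$ true concepts that satisfies Assumption~\ref{ass:reg} with $N=d=K+s$, $B=1$ and $\lambda=\delta/9$, together with a state containing no true concept and a constant $\alpha>0$, such that the following holds.
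Started from this state, with any LLM and either scan, the chain stays there for $e^{\alpha n}$ steps with probability tending to one.
\end{proposition}

In this example $\kappa$ is a universal multiple of $1/\delta$.
For $\nu=1$, the order $s\kappa^2$ in Theorem~\ref{thm:main} is therefore necessary.

\begin{remark}\label{rem:floor}
For $M\ge2$, the theorem of \cite{feng} fails as stated, because it takes $q_0=Q_t(c_k)$ and allows this to vanish.
Take $K=1$, one allowed split, and two regular concepts with $L(c^*)>L(c')$.
Let the proposal be uniform if $\by_S=0$, and equal to $c^*$ otherwise.
All the conditions of \cite{feng} hold.
Yet with probability tending to one, $q_0=0$ in state $c'$, so by \eqref{eq:move} the point mass at $c'$ is stationary.
\end{remark}

\section{Discussion}

With enough spare slots, BC-LLM finds the relevant concepts at the optimal rate in logarithmically many steps, even when most proposals are adversarial.
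The guarantee concerns recall: the remaining slots may hold irrelevant concepts, and we make no claim that the visit frequencies form a calibrated posterior.

\textit{Future work.}
Our constants are polynomial for the random scan but exponential in $sKM$ for the cyclic scan, and we do not know whether (W) suffices for the latter.
Proposition~\ref{prop:minimax} does not address the constant $C$ or the term $\sqrt{\zeta\varepsilon}$.
For infinite dictionaries our bound covers $e^{o(n)}$ steps but not stationarity.
Near-synonymous concepts make $\kappa$ large, and it would be useful to treat them as one concept.

\appendix
\section*{Appendix}

Throughout, $n'=n-\lfloor\omega n\rfloor\ge(1-\omega)n$.
Each denominator in \eqref{eq:move} has $M$ terms, and the second includes $p_0q_0$. Therefore
\begin{equation}\label{eq:accept}
\frac{\xi}{M}\cdot\frac{p_m}{\max_{0\le j\le M}p_j}\ \le\ \alpha_m\ \le\ \frac{p_m}{p_0}.
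\end{equation}
This is all we use about the acceptance rule.

\section{Proof of Theorem~\ref{thm:main}}

Write $F(\cc)=L(A^\circ)-L(\cc)$, $G=\max\{F,0\}<1$, $G_t=G(\cc^{\,t})$ and $\rho=\nu/(s\kappa)$.
If $A$ is the set of entries of $\cc$, let $\ell_i(\cc)=\ell_i(A)$ be the log likelihood of observation $i$ under the logit $f_A$.
Let $\bar\theta\in\R^K$ place each coefficient of $\theta_A$ at the first occurrence of its concept in $\cc$, with zeros elsewhere.
The constants $C_1,C_2,C_3$ are polynomial in $K,M,e^B,\gamma,1/\gamma,1/\lambda,1/(1-\omega)$.
We use Lemma~\ref{lem:swap} and Proposition~\ref{prop:score}, which are proved afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Step 1: The tuples that are scored are scored accurately.}
Put $h=\min\{\log N,b+\log(1+MT)\}$ and $x=Kh+\log(Mn)$, so that $x/n\le(K+\log M)\varepsilon$.
Let $a\in(0,1/4]$ be chosen later, and put $r=C_3a^{-1}(\varepsilon+\sqrt{\zeta\varepsilon})$.
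Call $\cc$ \emph{accurate} for $S$ if
\[
\Big|\frac1{n'}\Big(\log w_S(\cc)-\sum_{i\notin S}\ell_i(A^\circ)\Big)+F(\cc)\Big|\le aG(\cc)+r.
\]
We have $C_2\sqrt{Gx/n}\le aG+C_2^2x/(4an)$.
By \eqref{eq:bernstein}, we can thus choose $C_3$ so that $r\ge x/n'\ge1/n$ and each fixed $\cc$ is inaccurate for $S_t$ with probability at most $4e^{-x}$.

Fix $t\le T$, and condition on the data and on all positions and splits.
In any of the $M+1$ tuples scored at step $t$, entry $k$ is either the initial entry $k$ or a candidate drawn at a step $u\le t$ with $k_u=k$.
There are at most $(1+Mt)^K$ ways to choose these sources, and different entries come from different steps or different initial draws.
For each choice, conditioning on the draws in time order and using Assumption~\ref{ass:leak} shows that the sources equal a given $\cc$ with probability at most $\prod_ke^b\mu(c_k)$.
Accuracy depends only on the data and the split, so
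\[
\P(\text{some tuple scored at step $t$ is inaccurate})\le\sum_{\cc}(1+Mt)^Ke^{Kb}\prod_k\mu(c_k)\cdot4e^{-x}.
\]
A union bound over $\cC^K$ also gives the bound $4N^Ke^{-x}$.
The probability is therefore at most $4e^{Kh-x}\le4/n$.

Let $E_t$ be the event that all tuples scored at step $t$ are accurate for $S_t$ and that the new state has score at least $e^{-x}p_0$.
By \eqref{eq:accept}, the second requirement fails with probability at most $Me^{-x}\le1/n$.
Hence $\P(E_t^c)\le5/n\le5r$.

\textit{Step 2: No step loses much.}
Suppose that $\cc$ and $\cc\,'$ are accurate for $S$ and that $w_S(\cc\,')\ge e^{-x}w_S(\cc)$.
Then $F(\cc\,')\le F(\cc)+aG(\cc)+aG(\cc\,')+3r$, so $(1-a)G(\cc\,')\le(1+a)G(\cc)+3r$.
Since $a\le1/4$,
\begin{equation}\label{eq:compare}
G(\cc\,')\le(1+3a)G(\cc)+4r.
\end{equation}
In particular, $G_t\le(1+3a)G_{t-1}+4r$ on $E_t$, whatever was proposed.

\textit{Step 3: Contraction for the random scan.}
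If $G_{t-1}>0$, let $I_t$ be the event that all of the following occur:
the position $k_t$ is free in the sense of Lemma~\ref{lem:swap};
the first candidate lies in the set in (W);
and, if the highest-scoring candidate has score at least $p_0$, the chain moves to it.
If $G_{t-1}=0$, declare that $I_t$ occurs.
By \eqref{eq:accept}, given the data and the past, $I_t$ has probability at least $\chi=\eta\xi/(2M)$.

Suppose that $G_{t-1}>0$ and $I_t\cap E_t$ occurs.
Either the chain moves to the highest-scoring candidate, or $p_0>p_1$.
In both cases the new state has score at least $e^{-x}p_1$.
By Lemma~\ref{lem:swap}, the first candidate tuple has $G\le(1-\rho)G_{t-1}$, and we apply \eqref{eq:compare} with this tuple as $\cc$.
Together with Step 2, this gives in all cases
\[
G_t\le(1+3a)(1-\rho\one_{I_t})G_{t-1}+4r+\one_{E_t^c}.
\]
Take $a=\chi\rho/6$.
Then $\E G_t\le(1-\chi\rho/2)\E G_{t-1}+9r$.
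Iterating gives $\E G_T\le e^{-T/\tau}+9\tau r$ with $\tau=2/(\chi\rho)$, as claimed.

\textit{Step 4: Contraction for the cyclic scan.}
Here the LLM knows which position comes next and can change which positions are free, so we work with blocks of $sK$ steps.
At a step from a state $\cc$ with $G(\cc)>0$, define the \emph{guide} to be $c_k$ if $c_k\in A^\circ$ and $c_k\notin\cc_{-k}$, and the concept $j(\cc)$ of Lemma~\ref{lem:swap} otherwise.
Call the step \emph{guided} if all $M$ candidates equal the guide and, when their score is at least $p_0$, one of them is accepted.
Steps from states with $G=0$ count as guided.
By (T) and \eqref{eq:accept}, each step is guided with conditional probability at least $\eta^M\xi$.

Consider steps $u+1,\dots,u+sK\le T$.
Let $I$ be the event that all are guided, and let $E$ be the intersection of their events $E_t$.
Given the data and the past at time $u$, $I$ has probability at least $\chi=(\eta^M\xi)^{sK}$.
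Take $a=\min\{\rho/6,\chi/(12sK)\}$, so that $(1+3a)^{sK}\le1+\chi/2$.

We claim that on $I\cap E$ there is $t\in[u,u+sK]$ with $G_t\le8r/\rho$.
Suppose not.
Every change of state in the block adds a missing target and removes none.
If the state remained at $\cc$ for $K$ consecutive steps, one of them would visit a free position, where the guide is $j(\cc)$.
Since the guide was not accepted, its score was below $p_0$, and \eqref{eq:compare} gives
\[
G(\cc)\le(1+3a)(1-\rho)G(\cc)+4r\le(1-\rho/2)G(\cc)+4r.
\]
This contradicts $G(\cc)>8r/\rho$.
So the state changes at least $s$ times.
It then contains $A^\circ$ and has $G=0$, again a contradiction.

On $E$, iterate Step 2 from the time given by the claim if $I$ occurs, and from time $u$ otherwise.
This yields
\[
G_{u+sK}\le(1+\chi/2)\big(\one_{I^c}G_u+8r/\rho+4sKr\big)+\one_{E^c}.
\]
Hence $\E G_{u+sK}\le(1-\chi/2)\E G_u+(16/\rho+13sK)r$.
Applying this to the last $\lfloor T/(sK)\rfloor$ blocks gives
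\[
\E G_T\le2e^{-T/\tau}+\frac2\chi\Big(\frac{16}\rho+13sK\Big)r,\qquad\tau=\frac{2sK}{\chi}.\qedhere
\]
\end{proof}

\begin{lemma}[Half of the positions admit progress]\label{lem:swap}
Under the hypotheses of Theorem~\ref{thm:main}, let $F(\cc)>0$.
There are a target $j=j(\cc)\in A^\circ$ missing from $\cc$ and at least $K/2$ positions, called \emph{free}, with the following properties.
If $k$ is free, then every target in $\cc$ is also in $\cc_{-k}$, and $G(\cc_{-k},c)\le(1-\rho)G(\cc)$ for every $c$ with
\[
L(\cc_{-k},c)-L(\cc_{-k})\ge\nu\big[L(\cc_{-k},j)-L(\cc_{-k})\big].
\]
\end{lemma}

\begin{proof}
Let $A$ be the set of entries of $\cc$.
Regard the expected log likelihood as a function on $\R^{A\cup A^\circ}$, and let $g$ be its gradient at $\theta_A$.
Then $g$ vanishes on $A$.
On the segment from $\theta_A$ to $\theta^\circ=\theta_{A^\circ}$ the logits are bounded by $B$, so the Hessian is at most $-I/(2\kappa)$.
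With $W=\sum_{c\in A\setminus A^\circ}\theta_{A,c}^2$, it follows that
\[
F(\cc)\le\sum_{j\in A^\circ\setminus A}\Big(g_j\theta^\circ_j-\frac{(\theta_j^\circ)^2}{4\kappa}\Big)-\frac W{4\kappa}
\le\kappa\sum_{j\in A^\circ\setminus A}g_j^2-\frac W{4\kappa}.
\]
So some $j\in A^\circ\setminus A$ satisfies
\[
g_j^2\ge\frac{F(\cc)}{s\kappa}+\frac W{4s\kappa^2}.
\]
Call $k$ free if it is not the first occurrence of a target and $\bar\theta_k^2\le\nu W/(s\kappa^2)$.
The first requirement excludes at most $s$ positions.
Over the others $\bar\theta_k^2$ sums to $W$, so the second excludes at most $s\kappa^2/\nu$.
At least $K/2$ positions remain.

Now subtract $\bar\theta_k\phi_{c_k}$ from $f_A$ and add $z\phi_j$.
Since $\sigma'\le1/4$ and $|\phi_c|\le1$, the expected log likelihood becomes at least $L(\cc)+zg_j-(z^2+\bar\theta_k^2)/4$.
Taking $z=0$ and $z=2g_j$ gives
\[
L(\cc_{-k})\ge L(\cc)-\bar\theta_k^2/4,\qquad L(\cc_{-k},j)\ge L(\cc)+g_j^2-\bar\theta_k^2/4.
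\]
For free $k$ and $c$ as in the statement, averaging these with weights $1-\nu$ and $\nu$ gives
$L(\cc_{-k},c)-L(\cc)\ge\nu g_j^2-\bar\theta_k^2/4\ge\rho F(\cc)$.
\end{proof}

\begin{proposition}[Concentration of the score]\label{prop:score}
Let Assumption~\ref{ass:reg} hold with $d=K$.
Fix $\cc$, $S$ and $x\ge\log n$.
With probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:remainder}
\Big|\log w_S(\cc)-\sum_{i\notin S}\ell_i(\cc)\Big|\le C_1x.
\end{equation}
For a target set of size $s\le K$, with probability at least $1-4e^{-x}$,
\begin{equation}\label{eq:bernstein}
\Big|\frac1{n'}\Big(\log w_S(\cc)-\sum_{i\notin S}\ell_i(A^\circ)\Big)+F(\cc)\Big|\le C_2\Big(\sqrt{\frac{(G(\cc)+\zeta)x}{n}}+\frac xn\Big).
\end{equation}
\end{proposition}

\begin{proof}
For $U\subset[n]$ put $R_U=\log p(\by_U\mid\cc,\bX)-\sum_{i\in U}\ell_i(\cc)$.
The left side of \eqref{eq:remainder} is $|R_{[n]}-R_S|$, so it suffices to bound each $|R_U|$ with probability $1-e^{-x}$.
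Let $A$ be the set of entries of $\cc$.

For the lower bound we argue as in \cite{kakade}.
By Jensen's inequality, the log marginal likelihood is at least the mean log likelihood under $\mathcal N(\bar\theta,\gamma^2I/n)$, minus the divergence of this law from the prior.
Using $\sigma'\le1/4$ and $\|\bar\theta\|^2\le B^2/\lambda$, we get, for all data,
\[
R_U\ge-\frac{K\gamma^2}8-\frac{B^2}{2\lambda\gamma^2}-\frac K2\log n.
\]

For the upper bound, put $v=\lambda\sigma'(B+1)$ and $x'=x+\log(4K^2)$.
If $|U|\le33K^2x'/v^2$, the trivial bound $R_U\le(B+1)|U|$ suffices.
Otherwise, let $\Phi_i=(\phi_c(x_i))_{c\in A}$ and $Z=\sum_{i\in U}(y_i-\sigma(f_A(x_i)))\Phi_i$.
Optimality of $\theta_A$ gives $\E Z=0$.
Apply Hoeffding's inequality to each entry of $Z$ and of $\sum_{i\in U}\Phi_i\Phi_i^\top$.
With probability at least $1-e^{-x}$,
\[
\|Z\|^2\le2K|U|x',\qquad\frac1{|U|}\sum_{i\in U}\Phi_i\Phi_i^\top\succeq\Big(\lambda-K\sqrt{2x'/|U|}\Big)I\succeq\frac\lambda2I.
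\]
Let $D(u)$ be the change in the log likelihood on $U$ when $\theta_A$ is replaced by $\theta_A+u$.
For $\|u\|\le K^{-1/2}$ the logits are bounded by $B+1$, so
\[
D(u)\le\|Z\|\,\|u\|-|U|v\|u\|^2/4.
\]
This is negative on the boundary of that ball, because $|U|>32K^2x'/v^2$.
As $D$ is concave and $D(0)=0$, its maximum lies inside the ball.
Thus $R_U\le\sup D\le\|Z\|^2/(|U|v)\le2Kx'/v$, which proves \eqref{eq:remainder}.

The differences $\ell_i(\cc)-\ell_i(A^\circ)$ have mean $-F(\cc)$ and absolute value at most $|f_A-f_{A^\circ}|(x_i)\le2B$.
The two models have expected divergences $\zeta+F(\cc)$ and $\zeta$ from the truth.
Pinsker's inequality, applied to each, gives
\[
\sigma'(B)^2\,\E(f_A-f_{A^\circ})^2\le\E\big(\sigma(f_A)-\sigma(f_{A^\circ})\big)^2\le2\zeta+F(\cc).
\]
Bernstein's inequality with this variance bound, together with \eqref{eq:remainder}, gives \eqref{eq:bernstein}.
\end{proof}

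\begin{proof}[Proof of Corollary~\ref{cor:recovery}]
Since $\zeta=0$, tuples containing $A^\circ$ are optimal, and the gradient of the expected log likelihood at $\theta_{A^\circ}$ vanishes in every coordinate.
The Hessian bound in the proof of Lemma~\ref{lem:swap} then gives $F(\cc)\ge\theta_{\min}^2/(4\kappa)$ whenever $\cc$ misses a target.
Markov's inequality gives the first bound.

If $N<\infty$, Theorem~\ref{thm:main} allows any initial state.
Let $T$ be a multiple of $K$ and, given the data and the seed, start from the state that maximizes the conditional probability of $\cc^{\,T}\notin\cC^*$.
By invariance, this probability is at least $1-\pi(\cC^*)$ for every $\pi\in\Pi_n$.
Take expectations and let $T\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:stationary}}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
\textit{Step 1: Most splits are good.}
Call $S$ \emph{$\delta$-good} if $|\log w_S(\cc)/n'-L(\cc)|\le\delta$ for all $\cc\in\cC^K$.
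Let $u_\delta$ be the probability, given the data, that a random split is not $\delta$-good.
By Lemma~\ref{lem:ld} below, $\E u_\delta\le N^Ke^{-n\Gamma(\delta)}$.
Since $\log N=o(n)$, Markov's inequality gives $u_\delta\le e^{-n\Gamma(\delta)/2}$ with probability tending to one.
Fix data for which this holds both for $\Delta/4$ and for a small constant $\delta>0$.

\textit{Step 2: Leaving $\cC^*$ is unlikely.}
Put $J=\min\{\Gamma(\Delta/4),(1-\omega)\Delta\}/2$.
By (c) and \eqref{eq:accept}, a step from $\cC^*$ leaves $\cC^*$ with probability at most
\[
u_{\Delta/4}+Me^{-n'\Delta/2}\le(M+1)e^{-nJ}.
\]

\textit{Step 3: Returning is much more likely.}
Consider a move of the path in (d), and let $z\ge0$ be the positive part of its decrease in $L$.
For large $n$, the split is $\delta$-good with probability at least $1/2$.
Given such a split, all candidates equal the required concept with probability at least $\eta_n^M$.
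By \eqref{eq:accept}, one of them is then accepted with probability at least $\xi e^{-n(z+2\delta)}$.
So from any state, the chain is in $\cC^*$ after $m_0$ sweeps with probability at least
\[
(\eta_n^M\xi/2)^{m_0K}e^{-n(H+2m_0K\delta)}=e^{-n(H+2m_0K\delta)-o(n)}.
\]

\textit{Step 4: Balance.}
Under any $\pi\in\Pi_n$, the probability flows into and out of $\cC^*$ over $m_0$ sweeps are equal.
This needs no reversibility. Therefore
\[
1-\pi(\cC^*)\le m_0K(M+1)\,e^{-n(J-H-2m_0K\delta)+o(n)}.
\]
Choose $\delta$ with $2m_0K\delta<J-H-J'$.
\end{proof}

\begin{lemma}\label{lem:ld}
Under condition \textup{(b)}, for every $\delta>0$ there is $\Gamma(\delta)>0$ such that for all large $n$, uniformly in $\cc$ and $S$,
\[
\P\big(|\log w_S(\cc)/n'-L(\cc)|>\delta\big)\le e^{-n\Gamma(\delta)}.
\]
\end{lemma}

\begin{proof}
Under Assumption~\ref{ass:reg}, use \eqref{eq:remainder} with $x=\delta n'/(2C_1)$, and Hoeffding's inequality for $\ell_i(\cc)\in[-B-1,0]$.

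Suppose instead that the features take values in a finite set $V$.
For a probability vector $u$ on $V^K\times\{0,1\}$, let $l(u,\vec\theta)$ be the expected log likelihood under $u$, and define
\[
\Psi(u)=\sup_{\vec\theta}l(u,\vec\theta),\qquad
\Psi_m(u)=\frac1m\log\int e^{m\,l(u,\vec\theta)}\,d\mathcal N(0,\gamma^2I)(\vec\theta).
\]
Each $\Psi_m$ is continuous by dominated convergence.
Also $\Psi_m\uparrow\Psi$, because $L^m$ norms increase to the essential supremum and the prior has full support.
As a supremum of linear functions, $\Psi$ is convex and lower semicontinuous, and it takes values in $[-\log2,0]$.
A finite convex function on a simplex is upper semicontinuous \cite[Theorem 10.2]{rock}.
So $\Psi$ is uniformly continuous, and $\Psi_m\to\Psi$ uniformly by Dini's theorem.

Let $u$ be the law of $(\phi_{c_1}(X),\dots,\phi_{c_K}(X),Y)$, and let $\hat u_U$ be its empirical law on $U\subset[n]$.
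Then $L(\cc)=\Psi(u)$ and $\log p(\by_U\mid\cc,\bX)=|U|\,\Psi_{|U|}(\hat u_U)$.
Apply Hoeffding's inequality to each cell, for $U=[n]$ and $U=S$.
Outside an event of exponentially small probability, uniformly in $u$, both values of $\Psi_{|U|}(\hat u_U)$ are within $(1-\omega)\delta/2$ of $L(\cc)$.
Subtracting the two log marginal likelihoods proves the claim.
\end{proof}

\begin{remark}[Comparison with \cite{feng}]\label{rem:compare}
The dictionary bound and the gap condition of \cite{feng} give $\log N=o(n)$ and (c).
Their greedy condition says that at each position the best replacement is a true concept absent from $\cc_{-k}$, and is proposed with probability at least $\eta$.
One sweep of such replacements never decreases $L$ and ends with $K$ distinct true concepts.
This is (d) with $m_0=1$ and $H=0$.

They also use features in $[0,1]$ and assume, for sets $A'$ of size $K$, the eigenvalue bound and $\|\theta_{A'}\|\le R$.
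The eigenvalue bound passes to subsets.
With $v=\lambda\sigma'((R+1)\sqrt K)$, curvature on the unit ball and concavity show that at distance $z\ge1$ from $\theta_{A'}$ the expected log likelihood is at most $L(A')-vz/2$.
For $A\subset A'$ we have $L(A)\ge-\log2$, so $\|\theta_A\|\le R+\max\{1,2/v\}$.
Thus Assumption~\ref{ass:reg} holds with $d=K$, which gives (b).
\end{remark}

\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Draw the true index $V_1$ uniformly from $[N]$, and then draw the data.
Using its seed, the LLM draws $V_2,\dots,V_{4K}$ independently from the posterior law of $V_1$ given the data.
At every step it proposes a uniform entry of this list.
Given the data, $V_1,\dots,V_{4K}$ are IID, and the procedure learns only their unordered list.
If the entries are distinct, $V_1$ is uniform among them, so it is returned with conditional probability at most $1/4$.

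To bound the probability of a repeat, let $\P_0$ be the law under which the labels are independent fair coins, with $V_2$ computed from the data by the same rule.
Let $\Lambda_j$ be the likelihood ratio of model $j$ to $\P_0$.
Then $\E_0\Lambda_j^2=(1+\tanh^2(\theta/2))^n\le e^{n\theta^2/4}=\sqrt N$.
Two applications of Cauchy--Schwarz give
\[
\P(V_2=V_1)=\frac1N\sum_j\E_0\big[\Lambda_j\one\{V_2=j\}\big]\le\frac{N^{1/4}}N\sum_j\P_0(V_2=j)^{1/2}\le N^{-1/4}.
\]
By exchangeability, the list has a repeat with probability at most $8K^2N^{-1/4}\le1/4$.
So $V_1$ is missed with probability at least $1/2$, and the same holds given $V_1=j$ for some $j$.
A tuple missing $j$ has $L=-\log2$.
By Pinsker's inequality and $\theta\le1$, its excess loss is at least $2(\sigma(\theta)-1/2)^2\ge2\sigma'(1)^2\theta^2\ge\theta^2/13$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slots}]
Let $z,z'$ be uniform signs with $\E zz'=\varrho=1-\delta$.
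Independently, let $e_1,\dots,e_K$ and $e'_1,\dots,e'_s$ be independent uniform signs, with averages $\bar e$ and $\bar e'$.
Put
\[
u_k=e_k-\bar e+z/\sqrt K,\qquad v_j=e'_j-\bar e'+z'/\sqrt s.
\]
Each family is orthonormal in $L^2$, and $\E u_kv_j=\varrho/\sqrt{Ks}$.
Their joint second moment matrix therefore has smallest eigenvalue $\delta$.
The concepts are the $u_k/3$ and the $v_j/3$, which lie in $[-1,1]$.
The true logit is $\beta z'=\beta\sum_jv_j/\sqrt s$.

Let $P_A$ be the $L^2$ projection onto the span of a set $A$ of concepts.
The expected log likelihood of a logit $f$ is $-\log2+\E[(\sigma(\beta z')-\tfrac12)f]-\E\log\cosh(f/2)$.
The implicit function theorem gives, as $\beta\to0$,
\begin{equation}\label{eq:small}
f_A=\beta P_Az'+O(\beta^2),\qquad L(A)=-\log2+\frac{\beta^2}8\|P_Az'\|^2+O(\beta^3).
\end{equation}
There are finitely many sets $A$, so Assumption~\ref{ass:reg} holds with $B=1$ for small $\beta$.

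Consider the state made of all the $u_k/3$, for which $\|P_Az'\|^2=\varrho^2$.
Replacing one entry by a duplicate lowers this to $w=\varrho^2(1-1/K)$.
The projection of $v_j$ onto the remaining $K-1$ features is $1/\sqrt s$ times that of $z'$.
So replacing the entry by $v_j/3$ gives
\[
w+\frac{(1-w)^2/s}{1-w/s}=w+\frac{(1-w)^2}{s-w}.
\]
Since $1-w\le2\delta+1/K$ and $s-w\ge s/2$,
\[
K\,\frac{(1-w)^2}{s-w}\le\frac{16K\delta^2}s+\frac4{sK}\le\frac34<\varrho^2=K(\varrho^2-w).
\]
Thus, for a small fixed $\beta>0$, every change of one entry lowers $L$ by at least some $\Delta>0$.

By Lemma~\ref{lem:ld}, each split fails to be $(\Delta/4)$-good with probability at most $N^Ke^{-n\Gamma(\Delta/4)}$.
By \eqref{eq:accept}, a step from this state with a good split leaves it with probability at most $Me^{-n'\Delta/2}$.
A union bound over $e^{\alpha n}$ steps, for small enough $\alpha>0$, completes the proof.
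\end{proof}

\end{document}
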